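\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hyp}{Hypothesis PC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tri}[1]{\langle #1\rangle}
\newcommand{\FFIC}{\ensuremath{\mathrm{F^2IC}}}

\title{A Planted-Clique Limit on the Accuracy of Full Bayes\\
for the Overfitted Dense Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully Bayesian inference in the stochastic block model (SBM) rests on a
marginal likelihood that has to be approximated. We ask how small the
error can be made in polynomial time. Let a dense SBM with $K_0$ clusters
generate a graph on $N$ nodes, and fit a fixed number $K>K_0$ of
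clusters. For conjugate priors with Dirichlet parameter at most $1/2$,
the marginal log-likelihood can be computed to within $N^{-K_0/2}$, up to
logarithmic factors. Assuming that planted cliques of logarithmic size
are hard to detect, we prove that this rate is optimal up to logarithmic
factors, even among algorithms that succeed on only a small constant
fraction of the graphs. The conditional lower bound also holds for
uniform priors, and for the variational gap of every distribution that
can be sampled in polynomial time. In particular, under this assumption,
the $O(1/N)$ accuracy of the fully factorized information criterion is
out of reach of tractable methods when $K_0=1$, and its exponent cannot
be improved when $K_0=2$.
\end{abstract}

\section{Introduction}

The \emph{stochastic block model (SBM)} describes a graph by assigning
its nodes to clusters and giving each pair of clusters an edge
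probability. A fully Bayesian analysis integrates out both the
assignments and the parameters \citep{nowicki01}. The resulting marginal
likelihood $p(X|K)$ of a model with $K$ clusters is a sum of $K^N$ terms.
It has been approximated by asymptotic criteria \citep{daudin08},
variational bounds \citep{latouche12}, and Monte Carlo estimators
\citep{metodiev26}.

\citet{hayashi16} set a demanding standard for such approximations. They
state that their \emph{fully factorized information criterion} (\FFIC) is
within $O(1)$ of $\log p(X|K)$, and within $O(1/N)$ if the posterior
rarely produces very small clusters. The criterion contains an
expectation over the exact posterior, so their algorithm optimizes a
surrogate, starting from a deliberately large $K$. They point out that
the guarantee does not pass to the algorithm. This leaves open whether a
better algorithm could attain the rate $1/N$, dispense with the condition
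on small clusters, or go on to higher orders.

Dense graphs generated by the model look like the most favorable case.
The clusters can be recovered exactly, and the posterior concentrates on
them. We show that even here one redundant cluster imposes a limit, which
depends on the true number of clusters $K_0$. Our results are for fixed
$K>K_0$ and for the conjugate priors of Section~\ref{sec:sbm}, which
include the Jeffreys and uniform priors. Rates in this list omit
logarithmic factors.
\begin{description}[itemsep=0pt]
\item[Attainable] If the Dirichlet parameter is at most $1/2$, error
  $N^{-K_0/2}$ is attained in polynomial time (Theorem~\ref{thm:upper}).
\item[Optimal] Under the planted clique hypothesis, no polynomial-time
  algorithm does better than $N^{-K_0/2}$ on any constant fraction of the
  graphs, even if it is told the true clusters and parameters
  (Theorem~\ref{thm:lower}).
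\item[Variational] Under the same hypothesis, the same lower bound holds
  for the KL divergence from any efficiently samplable distribution to
  the posterior (Theorem~\ref{thm:kl}).
\end{description}
The lower bound is the main contribution. It concerns ordinary draws from
the model, with nothing planted in them, and it rests on two arguments.
\begin{itemize}[itemsep=0pt]
\item The redundant cluster occupies an extremal near-clique of
  logarithmic size with posterior probability about $N^{-K_0/2}$. An edge
  of such a set has far more influence on $p(X|K)$ than an ordinary edge,
  and the other assignments cannot cancel this influence
  (Section~\ref{sec:effect}).
\item A smoothing argument turns the difference in influence into a test
  for planted cliques, even when the approximation algorithm is usually
  wrong (Appendix~\ref{app:smooth}).
\end{itemize}

\paragraph{Notation} We write $[s]=\{1,\dots,s\}$ and $\tri{s}=s(s+1)/2$.
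An event holds \emph{w.h.p.} if its probability tends to one as
$N\to\infty$. Constants may depend on the true model, on $K$, and on the
prior. We put
\[
  \tau=N^{-K_0/2},\qquad L=\log^2N .
\]

\section{Background}

\subsection{SBM and Priors}\label{sec:sbm}

Like \citet{hayashi16}, we use undirected graphs with self-edges, so a
set of $s$ nodes contains $\tri{s}$ \emph{pairs}. The data $X=(x_{ij})$
come from a \emph{dense SBM of order $K_0\ge1$}. Labels in $[K_0]$ are
drawn independently from a fixed positive probability vector $\gamma^0$.
Given the labels, pairs are independent, and a pair with labels $h,l$ is
an edge with probability $\pi^0_{hl}$. The symmetric matrix $\Pi^0$ is
fixed, has entries in $(0,1)$, and has distinct rows. The case $K_0=1$ is
the Erd\H{o}s--R\'enyi graph.

The fitted model has a fixed number $K>K_0$ of clusters. Its proportions
have the Dirichlet$(\alpha,\dots,\alpha)$ prior, and its edge
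probabilities have independent Beta$(a,b)$ priors. Throughout, the
hyperparameters are fixed rational numbers with
\begin{equation}\label{eq:prior}
  0<\alpha\le1,\qquad \min(a,b)>2\beta,\qquad\text{where }
  \beta=\max\{0,\tfrac{\alpha}{2}-\tfrac14\}.
\end{equation}
If $\alpha\le1/2$, then $\beta=0$ and all $a,b>0$ are allowed. This
covers the Jeffreys choice $\alpha=a=b=1/2$. The uniform choice
$\alpha=a=b=1$ satisfies \eqref{eq:prior} with $\beta=1/4$.

\subsection{Marginals and the Variational Form}

An assignment matters only through the partition $\sigma$ of $[N]$ into
its $|\sigma|\le K$ non-empty blocks. For node sets $C,D$ that are equal
or disjoint, the \emph{bicluster} $CD$ consists of the $N_{CD}$ pairs
joining $C$ to $D$, of which $x_{CD}$ are edges. Let $P_{\sigma,\Pi}$ be
the law of the graph given $\sigma$ and an affinity matrix $\Pi$, and let
$\nu$ be the prior of $\Pi$. Conjugacy gives
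\begin{align}
  p(\sigma)&=\frac{K!}{(K-|\sigma|)!}\,
  \frac{\Gamma(K\alpha)}{\Gamma(N+K\alpha)}
  \prod_{C\in\sigma}\frac{\Gamma(|C|+\alpha)}{\Gamma(\alpha)},
  \label{eq:psigma}\\
  p(X|\sigma)&=\int P_{\sigma,\Pi}(X)\,d\nu(\Pi)
  =\prod_{CD}\frac{\mathrm B(a+x_{CD},\,b+N_{CD}-x_{CD})}{\mathrm B(a,b)},
  \label{eq:pX}
\end{align}
where the last product runs over the biclusters of $\sigma$. Each joint
marginal $p(X,\sigma)=p(\sigma)p(X|\sigma)$ is therefore easy to compute.
The objects of interest are $p(X|K)=\sum_\sigma p(X,\sigma)$ and the
posterior $p^*(\sigma)=p(X,\sigma)/p(X|K)$. For any distribution $q$ on
partitions,
\begin{equation}\label{eq:var}
  \log p(X|K)=\E_q\Big[\log\frac{p(X,\sigma)}{q(\sigma)}\Big]+\KL(q\|p^*).
\end{equation}
A distribution on labeled assignments has a gap at least as large as that
of the distribution it induces on partitions.

\subsection{Planted Clique}

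Let $G(m,\frac12)$ be the uniform random simple graph on $m$ nodes. Let
$G(m,\frac12,k')$ be obtained from it by making a uniformly chosen set of
$k'$ nodes a clique. The \emph{advantage} of a test is the absolute
difference between its acceptance probabilities on the two.

\begin{hyp}
For every constant $c$, the largest advantage over all $k'\le c\log m$
and all randomized circuits of size at most $m^c$ tends to zero as
$m\to\infty$.
\end{hyp}

The problem goes back to \citet{jerrum92} and \citet{kucera95}. The usual
conjecture asserts hardness for all $k'\le m^{1/2-\varepsilon}$
\citep[see][]{brennan18}. We need it only for logarithmic sizes, in its
non-uniform form.

\section{Tractable Evaluation of the Marginal Likelihood}

All statements below are in the setting of Section~\ref{sec:sbm}: the
true model is dense, $K>K_0$ is fixed, and the prior satisfies
\eqref{eq:prior}. Probabilities are over the graph and the coins of the
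algorithm. The proofs are in the Appendix.

\subsection{Attainable Accuracy}

\begin{theorem}\label{thm:upper}
There are a constant $c$ and a polynomial-time algorithm that outputs a
partition $\hat\sigma$ such that, w.h.p., $\hat\sigma$ is the true
partition and
\[
  0\le\log p(X|K)-\log p(X,\hat\sigma)\le N^{-K_0/2+\beta}\log^cN .
\]
\end{theorem}

The estimate $\log p(X,\hat\sigma)$ is the exact integrated
classification likelihood of \citet{come15}, corrected for the number of
ways to label the blocks. It is also the variational bound \eqref{eq:var}
for the point mass at $\hat\sigma$. If $K$ were equal to $K_0$, the same
proof would give an error of $e^{-\Omega(N)}$. The polynomial error is
due to the redundant clusters.

\subsection{Lower Bound}

One could add the terms in which the redundant cluster holds one node,
then two nodes, and so on, in the hope of reaching any power of $1/N$.
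The next theorem rules out this and every other tractable refinement.

\begin{theorem}\label{thm:lower}
Assume Hypothesis PC. For every $\delta>0$ there is a constant $c$ such
that every randomized polynomial-time algorithm $\mathcal A$ satisfies
\[
  \limsup_{N\to\infty}\ \Pr\Big(
  |\mathcal A(X)-\log p(X|K)|\le N^{-K_0/2}\log^{-c}N\Big)\le\delta .
\]
This remains true if $\mathcal A$ is given the true labels and
parameters. In particular, for each $\varepsilon>0$ the error exceeds
$N^{-K_0/2-\varepsilon}$ w.h.p.
\end{theorem}

For $\alpha\le1/2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up
to a power of $\log N$. For uniform priors they place the best exponent
between $K_0/2-1/4$ and $K_0/2$.

\subsection{Effect of Near-Cliques}\label{sec:effect}

We outline where the exponent comes from. Suppose that a set $S$ of
$k=O(\log N)$ nodes leaves a true cluster of size $n$ and forms a new
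block. Up to logarithmic factors, three things happen to the joint
marginal. The prior contributes $1/\binom nk$. Each of the $K_0$
biclusters between $S$ and the large blocks brings a new parameter and
costs $N^{-1/2}$. The bicluster $SS$ contributes the reciprocal of the
probability that $k$ nodes span exactly $x_{SS}$ edges. The weight of the
new partition relative to the true one is thus at least about $\tau/\mu$,
where $\mu$ is the expected number of $k$-sets with this edge count.

We choose the size and the edge count so that $\mu$ is a power of
$\log N$ and $S$ is almost a clique. Since $\mu\to\infty$, planting one
more such set hardly changes the law of the graph, and $\mathcal A$ keeps
its success probability. Since $\mu$ is small, adding an edge inside the
planted set raises $\log p(X|K)$ by at least $\tau/\log^{O(1)}N$. Adding
an ordinary edge changes it by only $\tau N^{-\Omega(1)}$. An accurate
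algorithm could therefore tell whether a given pair lies in a hidden
near-clique, and Hypothesis PC forbids this.

\section{Consequences for Inference and Model Selection}

\subsection{Variational Gap}

A \emph{polynomial-time sampler} is a randomized polynomial-time
algorithm that maps $X$ to a partition. Let $q_X$ be the law of its
output. Examples are a fitted mean-field distribution and a Gibbs sampler
run for polynomially many steps.

\begin{theorem}\label{thm:kl}
Assume Hypothesis PC. There is a constant $c$ such that, for every
polynomial-time sampler, w.h.p.\ both $\KL(q_X\|p^*)$ and the total
variation distance between $q_X$ and $p^*$ exceed $N^{-K_0/2}\log^{-c}N$.
\end{theorem}

For $\alpha\le1/2$, the point mass of Theorem~\ref{thm:upper} is
therefore within a logarithmic factor of the best samplable $q$ in
\eqref{eq:var}.

\subsection{Odds of an Extra Cluster}

The number of clusters is often read from the number of occupied blocks.
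Let
\[
  \mathcal O(X)=\frac{p^*(|\sigma|=K_0+1)}{p^*(|\sigma|=K_0)}
\]
be the posterior odds of one extra occupied block. For its logarithm, no
polynomial rate is attainable at all.

\begin{corollary}\label{cor:odds}
Assume Hypothesis PC and $\alpha\le1/2$. For every $\delta>0$ there is a
constant $c$ such that every randomized polynomial-time algorithm
$\mathcal A$ satisfies
$\limsup_N\Pr(|\mathcal A(X)-\log\mathcal O(X)|\le\log^{-c}N)\le\delta$.
\end{corollary}

\subsection{The Rate of \FFIC}

The $O(1/N)$ rate of \citet{hayashi16} is stated under the condition that
non-empty clusters with $o(\sqrt N)$ nodes have posterior probability
$O(1/N)$. Their expansion is formulated for smooth priors, such as ours,
although their algorithm is derived with improper flat priors. For
$\alpha\le1/2$, the probability in their condition is w.h.p.\
$N^{-K_0/2}$ up to logarithmic factors. The upper bound is
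Theorem~\ref{thm:upper}, and the lower bound follows from
Lemmas~\ref{lem:quiet}(a) and~\ref{lem:jump}.

Table~\ref{tab:rates} gives the resulting comparison. For $K_0=1$ the
condition fails, and under Hypothesis PC no tractable correction restores
the rate $1/N$. For $K_0=2$ the exponent one is the best possible. For
$K_0\ge3$ it can be raised to $K_0/2$ and no further.

\begin{table}[ht]
\centering
\caption{Dense graphs, fixed $K>K_0$, and $\alpha\le1/2$. The last column
omits logarithmic factors, and its optimality assumes Hypothesis PC.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\hline
Truth & Small-cluster condition & Stated error of \FFIC & Best tractable error\\
\hline
$K_0=1$ & fails & $O(1)$ & $N^{-1/2}$\\
$K_0=2$ & holds up to logarithms & $O(1/N)$ under the condition & $N^{-1}$\\
$K_0\ge3$ & holds & $O(1/N)$ & $N^{-K_0/2}$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

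\paragraph{Bayesian Methods}
\citet{celisse12} proved that the posterior of the assignments
concentrates in a dense SBM of known order. \citet{rousseau11} showed
that a small Dirichlet parameter empties the redundant components of a
finite mixture. Theorem~\ref{thm:upper} is a quantitative statement of
this kind, proved by the classical method of tests and prior mass
\citep{schwartz65}. Its role here is to show that the lower bound is
sharp. \citet{metodiev26} give a Monte Carlo estimator of $p(X|K)$ that
converges as the number of simulations grows. For undirected graphs in
our setting, Theorem~\ref{thm:lower} limits what such estimators can
achieve with polynomially many simulations.

\paragraph{Model Selection}
Order selection by penalized marginal and maximum likelihood is studied
by \citet{cerqueira20} and \citet{cerqueira26}. \citet{papamichalis26}
compare the signal thresholds of the joint and the full marginal. These
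works ask which model a criterion prefers, rather than how accurately the
criterion can be computed.

\paragraph{Computational Lower Bounds}
\citet{hajek15} and \citet{brennan18} derive from planted clique the
hardness of finding weak communities. \citet{bhamidi26} prove an overlap
gap for modularity in the SBM and slow mixing of an associated chain. In
our setting the communities are easy to find, and the bound applies to
all polynomial-time algorithms. Average-case hardness is known for
\emph{exact} clique counts \citep{boix19} and for the \emph{exact}
Sherrington--Kirkpatrick partition function \citep{gamarnik21}. Those
results need only worst-case assumptions, but their algebraic reductions
do not tolerate inverse-polynomial relative error. We know of no earlier
lower bound against all polynomial-time approximations of the SBM
marginal likelihood on typical dense graphs.

Several ingredients of our reduction have precedents. \citet{juels00}
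showed that planting a clique of a size that occurs naturally preserves
hardness in the unplanted graph; Lemma~\ref{lem:quiet} is a second-moment
statement of that type. Passing to the common neighbors of a seed set
appears in \citet{alon98}. \citet{rossman08} contrasted the low
sensitivity of shallow circuits with the effect of planting a clique.
Embedding and random-walk arguments are used to amplify hardness by
\citet{hirahara23}.

\paragraph{Discussion}
The lower bounds are conditional on Hypothesis PC. They limit numerical
accuracy and do not obstruct consistent selection of $K_0$, which
Theorem~\ref{thm:upper} achieves. We have not determined the exact
exponent for $\alpha>1/2$. We also prove nothing for graphs of bounded
average degree, which contain no large near-cliques.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Let $\sigma_0=\{V_1,\dots,V_{K_0}\}$ be the true partition and
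$n_l=|V_l|$. W.h.p.\ $n_l\ge\gamma^0_lN/2$ for all $l$. We condition on
labels with this property, and write $P_0$ and $\E_0$ for the conditional
law of $X$ and its expectation. All estimates are uniform over such
labels. Define
\[
  w_\sigma(X)=\frac{p(X,\sigma)}{p(X,\sigma_0)},\qquad
  F(X)=\frac{p(X|K)}{p(X,\sigma_0)}=1+F_1(X)+F_2(X).
\]
Here $F_1$ is the sum of $w_\sigma$ over the set $\Sigma_1$ of partitions
obtained by splitting one block of $\sigma_0$ in two, and $F_2$ is the
sum over all other $\sigma\ne\sigma_0$. We use two forms of Stirling's
formula:
\begin{equation}\label{eq:stirling}
  \frac{\Gamma(s+\alpha)}{s!}=\Theta\big((s+1)^{\alpha-1}\big),\qquad
  \mathrm B(a+x,b+s-x)=\Theta(s^{-1/2})\max_\pi\pi^x(1-\pi)^{s-x}.
\end{equation}
The first holds for any fixed $\alpha>0$. The second holds when $x/s$ is
bounded away from $0$ and $1$.

For $i\in V_h$, let $d_{il}=\sum_{j\in V_l}(x_{ij}-\pi^0_{hl})$, and let
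$\Phi=(\sum_{i,l}d_{il}^2)^{1/2}$. Let $G$ be the event that the
following hold for all indices:
\begin{enumerate}[label=(G\arabic*),itemsep=0pt,leftmargin=3.5em]
\item $|x_{V_hV_l}-\pi^0_{hl}N_{V_hV_l}|\le LN$;
\item $|d_{il}|\le L\sqrt N$;
\item $|x_{CD}/N_{CD}-\pi^0_{hl}|\le L/\sqrt{\min(|C|,|D|)}$ for all
  non-empty $C\subseteq V_h$ and $D\subseteq V_l$ that are equal or
  disjoint;
\item $|\Phi-(\E_0\Phi^2)^{1/2}|\le L\sqrt N$.
\end{enumerate}
Each condition keeps a statistic within a tolerance of its \emph{center}
under $P_0$. The center is the mean in (G1)--(G3) and the root mean
square in (G4). If $\sigma$ refines $\sigma_0$, call $\Pi$
\emph{admissible} for $\sigma$ when, for every one of these statistics,
the centers under $P_{\sigma,\Pi}$ and $P_0$ differ by at most twice the
tolerance.

\begin{lemma}\label{lem:G}
$P_0(G)\to1$. If $\sigma$ refines $\sigma_0$ and $\Pi$ is not admissible,
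then $P_{\sigma,\Pi}(G)\le e^{-\Omega(L^2)}$.
\end{lemma}

\begin{proof}
Consider any law with independent pairs. By Hoeffding's inequality, a
statistic in (G1) or (G2) is farther than its tolerance from its mean
with probability at most $2e^{-2L^2}$. In (G3) the probability is at most
$2e^{-L^2\max(|C|,|D|)}$, since $N_{CD}\ge|C||D|/2$.

For (G4) we use the inequality of \citet{talagrand95}: a convex
$\lambda$-Lipschitz function of independent $[0,1]$-valued variables is
at distance at least $t$ from its median with probability at most
$4e^{-t^2/(4\lambda^2)}$. The function $\Phi$ is convex, and it is
$\sqrt{2N}$-Lipschitz by Cauchy--Schwarz. Its median and root mean square
therefore differ by $O(\sqrt N)$, and the deviation probability is
$e^{-\Omega(L^2)}$.

The second claim follows by applying these bounds to one statistic that
violates admissibility. The first is a union bound, since at most
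$(N+1)^{2s}$ choices of $(C,D)$ have $\max(|C|,|D|)=s$.
\end{proof}

The partition $\sigma_0$ has $\tri{K_0}$ biclusters, each of size
$\Theta(N^2)$. On $G$, \eqref{eq:stirling} gives
$p(X|\sigma_0)=\Omega(N^{-\tri{K_0}})P_0(X)$, and so
\begin{equation}\label{eq:wbound}
  w_\sigma(X)\le O(N^{\tri{K_0}})\,\frac{p(\sigma)}{p(\sigma_0)}
  \int\frac{P_{\sigma,\Pi}(X)}{P_0(X)}\,d\nu(\Pi).
\end{equation}
For a refinement $\sigma$, Lemma~\ref{lem:G} then yields
\begin{equation}\label{eq:wbar}
  \E_0[\mathbf 1_Gw_\sigma]=O(\bar w_\sigma),\qquad
  \bar w_\sigma:=N^{\tri{K_0}}\frac{p(\sigma)}{p(\sigma_0)}
  \Big(\nu(\Pi\text{ admissible for }\sigma)+e^{-L}\Big).
\end{equation}

\begin{lemma}\label{lem:mass}
$\sum_{\sigma\in\Sigma_1}\bar w_\sigma\le\tau N^\beta L^{O(1)}$. There
are constants $c_0$ and $0<\epsilon\le1/9$ such that, w.h.p.\ under
$P_0$,
\begin{equation}\label{eq:typical}
  X\in G,\qquad F_1(X)\le\tau N^\beta L^{c_0},\qquad
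  F_2(X)\le\tau N^{-\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1: $\sigma$ does not refine $\sigma_0$.}
A \emph{conflict} is a set of two nodes that share a block of $\sigma$
but not of $\sigma_0$. Take a largest family of disjoint conflicts, and
let $u\ge1$ be its size. The rows of $\Pi^0$ are distinct, so each
conflict can be written as $i\in V_h$, $i'\in V_{h'}$ with
$\pi^0_{hl}>\pi^0_{h'l}$ for some $l$. Add up
$\sum_{j\in V_l}(x_{ij}-x_{i'j})$ over the family. On $G$ the total is
$\Omega(uN)$, by (G2). Under every $P_{\sigma,\Pi}$ it has mean zero. It
is a linear form with at most $2uN$ non-zero coefficients, each at most
$2$ in absolute value. Hence $P_{\sigma,\Pi}(G)\le e^{-\Omega(uN)}$.

Deleting the $2u$ nodes removes all conflicts. Some map
$\psi:[K]\to[K_0]$ then sends the fitted label of every remaining node to
its true label. Put $Q=N!/\prod_ln_l!$. Fix the deleted set and $\psi$.
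Under the prior, the images of the remaining labels form an exchangeable
sequence. The required sequence has at least $Q/N^{2u}$ rearrangements,
so its probability is at most $N^{2u}/Q$. Also
$p(\sigma_0)\ge N^{-O(1)}/Q$, by \eqref{eq:psigma} and
\eqref{eq:stirling}. By \eqref{eq:wbound}, the sum of
$\E_0[\mathbf 1_Gw_\sigma]$ over Case~1 is at most
$\sum_{u\ge1}N^{4u+O(1)}e^{-\Omega(uN)}=e^{-\Omega(N)}$.

\textbf{Case 2: $\sigma$ refines $\sigma_0$ and has $K_0+J$ blocks,
$J\ge1$.}
Let $A_l$ be a largest block inside $V_l$, so that $|A_l|=\Theta(N)$. Let
$C_1,\dots,C_J$ be the other blocks, with sizes $s_1\ge\dots\ge s_J$.
Given these sizes and the true cluster containing each $C_t$, there are
at most $\prod_ln_l!/(\prod_l|A_l|!\prod_ts_t!)$ partitions. Thus
\eqref{eq:psigma} and \eqref{eq:stirling} give
\begin{equation}\label{eq:sizes}
  \sum_{\sigma\text{ with sizes }s_1,\dots,s_J}\frac{p(\sigma)}{p(\sigma_0)}
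  =O\Big(\prod_ts_t^{\alpha-1}\Big).
\end{equation}

Let $\Pi$ be admissible, and write $\E$ for expectation under
$P_{\sigma,\Pi}$. Admissibility for (G3) gives
$\sum_{i,j}|\E x_{ij}-\E_0x_{ij}|=O(LN^{3/2})$. The same bound then holds
for the difference between the values of $\sum_{i,j}\mathrm{Var}(x_{ij})$
under the two laws. Admissibility for (G4) gives
$\E\Phi^2-\E_0\Phi^2=O(LN^{3/2})$. Since
$\E\Phi^2=\sum_{i,l}(\E d_{il})^2+\sum_{i,j}\mathrm{Var}(x_{ij})$, we get
$\sum_{i,l}(\E d_{il})^2=O(LN^{3/2})$. The value $\E d_{il}$ is the same
for all $i\in C_t$. Together with admissibility for (G2), this shows
\begin{equation}\label{eq:degree}
  |\E d_{il}|=O\big(L\sqrt N\,\xi(s_t)\big)\quad(i\in C_t),\qquad
  \xi(s):=\min\{1,N^{1/4}s^{-1/2}\}.
\end{equation}

Put $\kappa=\min(a,b,1)$, so that $\kappa>2\beta$. An interval of length
$\ell$ has Beta mass $O(\ell^\kappa)$. It has mass $O(\ell)$ if it comes
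within $o(1)$ of an entry of $\Pi^0$. We bound the prior probability of
admissibility by revealing the entries of $\Pi$ in three stages.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Reveal all $\pi_{C_tC_{t'}}$. By (G3), each of $\pi_{C_tC_t}$
  $(t\ge1)$ and $\pi_{C_1C_t}$ $(t\ge2)$ must be within $2L/\sqrt{s_t}$
  of the corresponding true entry. Each contributes a factor
  $O(L/\sqrt{s_t})$.
\item Reveal all $\pi_{C_tA_l}$. Given stage (i), $\E d_{il}$ for
  $i\in C_t$ is an affine function of $\pi_{C_tA_l}$ alone, with slope
  $|A_l|$. By \eqref{eq:degree}, this entry is confined to an interval of
  length $O(LN^{-1/2}\xi(s_t))$. Each $t\ge2$ thus contributes at most
  $O(LN^{-\kappa/2})$. For $t=1$, the constraints in (i) bound the
  contribution of $C_1,\dots,C_J$ to $\E d_{il}$ by $O(L\sqrt N)$. So, if
  $C_1\subseteq V_h$,
  \begin{equation}\label{eq:near}
    \pi_{C_1A_l}=\pi^0_{hl}+O(L/\sqrt N).
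  \end{equation}
  Hence these $K_0$ entries together contribute at most
  $L^{O(1)}\tau\,\xi(s_1)$.
\item Reveal the $\tri{K_0}$ entries $\pi_{A_hA_l}$. Given the earlier
  stages, (G1) confines each to an interval of length $O(L/N)$, and (G3)
  keeps it within $o(1)$ of $\pi^0_{hl}$. Each contributes $O(L/N)$.
\end{enumerate}
Multiply these factors and use \eqref{eq:sizes}. The term $e^{-L}$ in
\eqref{eq:wbar} is negligible. The sum of $\bar w_\sigma$ over
refinements with $K_0+J$ blocks is therefore at most
\[
  L^{O(1)}\tau\Big(\sum_{s\le N}s^{\alpha-3/2}\xi(s)\Big)
  \Big(N^{-\kappa/2}\sum_{s\le N}s^{\alpha-2}\Big)^{J-1}
  \le L^{O(1)}\tau N^{\beta-(J-1)\kappa/2}.
\]
Here we used $\alpha\le1$ and split the first sum at $s=\sqrt N$. The
case $J=1$ is the first claim. Markov's inequality gives
\eqref{eq:typical} with $\epsilon=\min\{1/9,(\kappa-2\beta)/4\}$.
\end{proof}

Call $X$ \emph{typical} if it satisfies \eqref{eq:typical}. This property
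is invariant under permutations within the true clusters. For large $N$,
typical graphs have $1\le F\le2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\log p(X|K)-\log p(X,\sigma_0)=\log F$, it remains to find
$\sigma_0$. We compare common neighbors, as in \citet{zhang17}. For
distinct nodes $i,i',j$ with true labels $h,h',h''$, the sum
$\sum_{v\ne i,i',j}(x_{iv}-x_{i'v})x_{jv}$ has independent terms. W.h.p.,
for all triples, it equals
\[
  \sum_ln_l(\pi^0_{hl}-\pi^0_{h'l})\pi^0_{h''l}+O(L\sqrt N).
\]
If $h=h'$, the main term vanishes. Otherwise its values at $h''=h$ and
$h''=h'$ differ by $\sum_ln_l(\pi^0_{hl}-\pi^0_{h'l})^2=\Omega(N)$. So
w.h.p.\ $i$ and $i'$ share a true cluster exactly when the sum is at most
$N^{3/4}$ in absolute value for every $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Write $V=V_1$, $n=|V|$, and $\rho=\pi^0_{11}$. Complementing the graph
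and exchanging $a$ with $b$ leaves every $p(X,\sigma)$ unchanged, so we
may assume $\rho\ge1/2$. For $C\subset V$ with $0<|C|<n/2$, let
$\sigma_C\in\Sigma_1$ split $V$ into $C$ and $V\setminus C$. We
abbreviate $w_{\sigma_C}$ and $\bar w_{\sigma_C}$ to $w_C$ and
$\bar w_C$. Two laws are \emph{close} if their total variation distance
is $o(1)$. Our circuits have $\sigma_0$ and the constants of the
construction built in. They carry out each random choice with
exponentially small error, which we ignore.

\subsection{Influence of an Ordinary Edge}

For a pair $e$ of distinct nodes of $V$, let $X^{+e}$ and $X^{-e}$ be $X$
with $e$ present and absent. Let
$\mathcal C_e=\{C:e\subseteq C\subset V,\ |C|\le N^{3/4}\}$. By symmetry,
$\bar w_C$ depends only on $|C|$. Among the subsets of $V$ of a given
size at most $N^{3/4}$, a fraction $O(N^{-1/2})$ contains $e$.
Lemma~\ref{lem:mass} and $\beta\le1/4$ therefore give
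\begin{equation}\label{eq:Ce}
  \sum_{C\in\mathcal C_e}\bar w_C\le\tau N^{-1/4}L^{O(1)}.
\end{equation}

\begin{lemma}\label{lem:flip}
If $X^{+e}$ and $X^{-e}$ are typical, then
\begin{equation}\label{eq:flip}
  F(X^{+e})-F(X^{-e})=\sum_{C\in\mathcal C_e}
  \big(w_C(X^{+e})-w_C(X^{-e})\big)+O(\tau N^{-\epsilon}).
\end{equation}
For fixed $e$ and $X\sim P_0$, w.h.p.\
$|F(X^{+e})-F(X^{-e})|=O(\tau N^{-\epsilon})$.
\end{lemma}

\begin{proof}
Suppose that the bicluster of $\sigma$ containing $e$ has $s$ pairs, of
which $x$ are edges of $X^{-e}$. By \eqref{eq:pX}, adding $e$ multiplies
$p(X,\sigma)$ by
\begin{equation}\label{eq:ratio}
  (a+x)/(b+s-x-1).
\end{equation}
Let $\sigma\in\Sigma_1$. If $V$ is a block of $\sigma$, then $w_\sigma$
does not change. Otherwise $V$ is split into $C$ and $A$ with
$|C|\le|A|$. By (G3), the biclusters $VV$ and $AA$ have density
$\rho+O(L/\sqrt N)$. So does $CA$, because (G2) and (G3) give
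\[
  x_{CA}-\rho|C||A|=\sum_{i\in C}d_{i1}-\sum_{i,i'\in C}(x_{ii'}-\rho)
  =O(|C|L\sqrt N).
\]
If $|C|>N^{3/4}$, then $CC$ has density $\rho+O(LN^{-3/8})$. All these
biclusters have $\Omega(N)$ pairs. Unless $C\in\mathcal C_e$, the weight
$w_\sigma$ thus changes by a factor $1+O(LN^{-3/8})$. These changes total
$O(LN^{-3/8}F_1)=O(\tau N^{-1/9})$. The change in $F_2$ is at most
$\tau N^{-\epsilon}$. This proves \eqref{eq:flip}.

The laws of $X^{\pm e}$ have bounded densities with respect to $P_0$.
Both graphs are therefore typical w.h.p., and the second claim follows
from \eqref{eq:wbar}, \eqref{eq:Ce}, and Markov's inequality.
\end{proof}

\subsection{Planting a Near-Clique}

Let $k$ be the least positive integer with $\binom nk\rho^{\tri k}\le1$,
and put $M=\tri k$. From $(n/k)^k\le\binom nk\le n^k$ we get
$k=(2+o(1))\log_{1/\rho}N$, so $\rho^k=N^{-2+o(1)}$. The expected number
of $k$-subsets of $V$ with exactly $j$ non-edges is
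\[
  \mu_j=\binom nk\binom Mj\rho^{M-j}(1-\rho)^j .
\]
By the minimality of $k$, we have
$1\ge\mu_0\ge\rho^k(n-k+1)/k=N^{-1+o(1)}$. For $j<k$, the ratio
$\mu_{j+1}/\mu_j$ lies between $\Omega(k)$ and $M$. Let $j_0$ be the
least $j$ with $\mu_j\ge L$. Fix an integer $r\ge1$; from now on,
constants may depend on $r$. Then
\begin{equation}\label{eq:mu}
  j_0=O\Big(\frac{\log N}{\log\log N}\Big),\qquad
  L\le\mu_j\le L^{O(1)}\quad(j_0\le j\le j_0+r).
\end{equation}

Number the nodes so that $[2r]\subset V$, and let $e_t=\{2t-1,2t\}$ for
$t\in[r]$. Choose a uniformly random set $\mathcal E$ of $j_0$ pairs in
$[k]\setminus[2r]$. Let $H_0$ be the graph on $[k]$ whose non-edges are
$\mathcal E\cup\{e_1,\dots,e_r\}$. By a fixed rule, choose
$R_0\subset[k]$ of size $2r+2j_0$ containing the ends of all these
non-edges. Take a uniformly random injection $[k]\to V$ that fixes $[2r]$
pointwise, and let $S$ and $R$ be the images of $[k]$ and $R_0$. Starting
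from an independent draw from $P_0$, define two graphs:
\begin{itemize}[itemsep=0pt]
\item $X^0$ has all pairs inside $S$ overwritten by the image of $H_0$;
\item $Y^0$ has only the pairs inside $R$ overwritten by that image.
\end{itemize}
Let $X^t$ and $Y^t$ be these graphs with $e_1,\dots,e_t$ added. In $X^t$,
the set $S$ has $j_0+r-t$ non-edges.

\begin{lemma}\label{lem:quiet}
Let $0\le t\le r$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item After a uniformly random permutation of $V$, the law of $X^t$ is
  close to $P_0$.
\item The law of $Y^t$ is close to $P_0$ conditioned on a fixed graph on
  $[2r]$. The conditioning event has probability at least
  $(1-\rho)^{\tri{2r}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case it suffices to show that the density has second moment
$1+o(1)$.

(a) Put $j=j_0+r-t$. The density is the average, over the $k$-sets
$S\subset V$, of densities $\lambda_S$ that depend only on the induced
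graph $X[S]$. Each $\lambda_S$ vanishes unless $X[S]$ has $j$ non-edges.
Random relabeling does not increase the largest atom of a distribution,
so
\[
  \lambda_S\le\Big[\binom{\tri{k-2r}}{j_0}\rho^{M-j}(1-\rho)^j\Big]^{-1}
  =O\Big(\binom nk\Big/\mu_{j_0}\Big).
\]
Here we used
$\binom{\tri{k-2r}}{j_0}/\binom M{j_0}=(1-O(1/k))^{j_0}\to1$.

Take independent uniform $S,S'$ and let $v=|S\cap S'|$. Given
$X[S\cap S']$, the variables $\lambda_S$ and $\lambda_{S'}$ are
independent, and $\E_0\lambda_{S'}=1$. Hence
\[
  \E_0[\lambda_S\lambda_{S'}]\le
  \max\,\E_0\big[\lambda_S\,\big|\,X[S\cap S']\big].
\]
The case $v=0$ contributes at most $1$ to the second moment.

Suppose $1\le v\le k/2$. The conditional expectation is the density of a
law on graphs with $v$ nodes and at most $j$ non-edges. It is at most
\[
  \rho^{-\tri v}(1-\rho)^{-\min(j,\tri v)}\le N^{(1/2+o(1))v},
\]
since $\min(j,\tri v)\le v\sqrt j$. Overlap $v$ has probability at most
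$(k^2/n)^v$, so these terms sum to $o(1)$.

Suppose $v=k-u$ with $0\le u<k/2$. The set $S$ has $m_u\ge3uk/4$ pairs
that are not inside $S\cap S'$. For $u\ge1$ we have $j=o(m_u)$, and the
probability that at most $j$ of these pairs are non-edges is at most
\[
  \binom{m_u}{j}\rho^{m_u-j}=\rho^{(1-o(1))m_u}\le N^{-(3/2-o(1))u}.
\]
Overlap $k-u$ has probability at most $(kn)^u/\binom nk$. These terms
therefore sum to
$O(\mu_{j_0}^{-1})\sum_{u\ge0}N^{-(1/2-o(1))u}=o(1)$.

(b) Fix $\mathcal E$. The graph that $Y^t$ induces on $[2r]$ is
deterministic; take $P_0$ conditioned on it as the reference law. Two
independent placements of $R_0$ share $v$ nodes outside $[2r]$ with
probability at most $(k^2/(n-2r))^v$. They then share at most $v|R|$
unconditioned pairs. The product of their densities has expectation at
most $(1-\rho)^{-v|R|}=N^{o(v)}$, because $|R|=o(\log N)$. Summing over
$v$ gives $1+o(1)$, uniformly in $\mathcal E$.
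\end{proof}

\begin{lemma}\label{lem:jump}
There is a constant $c_r$ such that, w.h.p., all of $X^0,\dots,X^r$ are
typical and, for every $t\in[r]$,
\[
  w_S(X^t)\ge\tau L^{-c_r},\qquad F(X^t)-F(X^{t-1})\ge\tau L^{-c_r}.
\]
\end{lemma}

\begin{proof}
Typicality follows from Lemmas~\ref{lem:mass} and~\ref{lem:quiet}(a). We
apply \eqref{eq:flip} with $e=e_t$. Put $j=j_0+r-t$.

\textbf{The term $C=S$.}
Since $K>K_0$, \eqref{eq:psigma} gives
$p(\sigma_S)/p(\sigma_0)=\Theta(k^{\alpha-1}/\binom nk)$. Let $\hat\Pi$
be the matrix of edge densities of $X^t$ under $\sigma_0$. Its entry for
$VV$ is $\hat\rho=\rho+O(L/N)$, and
$p(X^t|\sigma_0)=\Theta(N^{-\tri{K_0}})P_{\sigma_0,\hat\Pi}(X^t)$.

Apart from $SS$, the partition $\sigma_S$ has $\tri{K_0}$ biclusters of
size $\Theta(N^2)$ and $K_0$ of size $\Theta(kN)$. By (G2) and (G3),
their densities are bounded away from $0$ and $1$. Apply
\eqref{eq:stirling} to each, and bound the maximum from below by the
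value at the corresponding entry of $\hat\Pi$. For $SS$, the first
formula in \eqref{eq:stirling} gives
$\mathrm B(a+M-j,b+j)\ge M^{-O(1)}/\binom Mj$. Together with
\eqref{eq:mu}, this yields
\[
  w_S(X^t)\ge
  \frac{\tau L^{-O(1)}}{\binom nk\binom Mj\hat\rho^{M-j}(1-\hat\rho)^j}
  =\frac{\tau L^{-O(1)}}{(1+o(1))\mu_j}\ge\tau L^{-O(1)}.
\]
By \eqref{eq:ratio},
$w_S(X^t)/w_S(X^{t-1})=\Theta\big((a+M-j-1)/(b+j)\big)\to\infty$. The
term $C=S$ in \eqref{eq:flip} is therefore at least $w_S(X^t)/2$.

\textbf{The other terms.}
For $C\in\mathcal C_e$, let $w_C^{\le}$ be the part of $w_C$ obtained by
restricting the integral for $p(X|\sigma_C)$ to $\pi_{CC}\le\rho$. Adding
$e$ multiplies the integrand by $\pi_{CC}/(1-\pi_{CC})$. It multiplies
$p(X,\sigma_0)$ by $(1+O(L/N))\rho/(1-\rho)$. Hence
\[
  w_C(X^t)-w_C(X^{t-1})\ge-w_C^{\le}(X^{t-1})-O(L/N)\,w_C(X^{t-1}).
\]
The last terms sum to $O(LF_1/N)=O(\tau N^{-\epsilon})$.

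To bound $w_C^\le$, condition on $S$ and on $H=X^{t-1}[S]$. The law of
$X^{t-1}$ is then $P_0(\,\cdot\mid X[S]=H)$. As in \eqref{eq:wbound},
\[
  \E\big[(\mathbf 1_Gw_C^{\le})(X^{t-1})\,\big|\,S,H\big]
  \le O(N^{\tri{K_0}})\frac{p(\sigma_C)}{p(\sigma_0)}
  \int_{\pi_{CC}\le\rho}
  \frac{P_{\sigma_C,\Pi}(G\cap\{X[S]=H\})}{P_0(X[S]=H)}\,d\nu(\Pi).
\]
If $\Pi$ is not admissible, the integrand is at most
$e^{-\Omega(L^2)}(1-\rho)^{-M}\le e^{-L}$, because $M=O(L)$. If $\Pi$ is
admissible and $\pi_{CC}\le\rho$, then every pair in $V$ has edge
probability at most $\rho+O(L/\sqrt N)$, by (G3) and \eqref{eq:near}. The
integrand is then at most
\[
  \big(1+O(L/\sqrt N)\big)^M(1-\rho)^{-j_0-r}=N^{o(1)}.
\]
The conditional expectation is thus at most $N^{o(1)}\bar w_C$. By
\eqref{eq:Ce} and Markov's inequality, w.h.p.\
$\sum_{C\in\mathcal C_e}w_C^{\le}(X^{t-1})\le\tau N^{-\epsilon}$. We
conclude that
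$F(X^t)-F(X^{t-1})\ge w_S(X^t)/2-O(\tau N^{-\epsilon})$.
\end{proof}

\begin{lemma}\label{lem:pc}
Under Hypothesis PC, randomized circuits of size polynomial in $N$
distinguish $X^0$ from $Y^0$ with advantage $o(1)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\sqrt N\rfloor$ and $k'=k-2r-2j_0=O(\log m)$. We are given
a graph from $G(m,\frac12)$ or $G(m,\frac12,k')$. Turn each of its
non-edges into an edge independently with probability $2\rho-1$. The
background density becomes $\rho$, and a planted clique is preserved.

Sample $Y^0$ together with $R$. Let $W$ be the set of nodes in
$V\setminus R$ that have a self-edge and are adjacent to all of $R$. Then
$|W|\sim\mathrm{Bin}(n',\theta)$, where $n'=n-|R|$ and
$\theta=\rho^{|R|+1}=N^{-o(1)}$. So $|W|\ge m$ w.h.p. In that case, map
the input into $W$ by a uniformly random injection, and overwrite the
pairs of distinct nodes in its image. Otherwise leave $Y^0$ unchanged.

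The set $W$ is determined without looking at the overwritten pairs. If
the input has no planted clique, the output therefore has the law of
$Y^0$. If it has one and $|W|\ge m$, the output is distributed as $Y^0$
with a clique added on a uniform $k'$-subset of $W$.

Now define $W$ in the same way for $X^0$. Every pair in $S$ that meets
$S\setminus R$ is an edge, so $|W|\sim k'+\mathrm{Bin}(n'-k',\theta)$.
Condition on $R$, on the graph on $R$, and on a value $|W|\ge m$. Then
$X^0$ and the planted output have the same law. Indeed, in both, $W$ is
uniform and contains a clique on a uniform $k'$-subset. For each node of
$V\setminus(R\cup W)$, its self-edge and its pairs to $R$ are conditioned
on not all being edges. All remaining pairs follow $P_0$.

It remains to compare the two laws of $|W|$. The total variation distance
between a unimodal law on the integers and its unit shift equals its
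largest atom. Both laws are $\mathrm{Bin}(n'-k',\theta)$ plus an
independent integer in $[0,k']$. Their distance is thus
$O(k'/\sqrt{n'\theta(1-\theta)})=o(1)$. A distinguisher for $X^0$ and
$Y^0$ would therefore violate Hypothesis PC.
\end{proof}

\subsection{Smoothing the Algorithm}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\lceil2/\delta\rceil$ and $\eta=\tau L^{-c_r-1}$, which
corresponds to $c=2c_r+2$. Suppose that the conclusion fails for
$\mathcal A$. For infinitely many $N$, we can then fix labels with
$n_l\ge\gamma^0_lN/2$ for which the error is at most $\eta$ with
probability at least $\delta$ under $P_0$. We work along this sequence.

Put $\phi(X)=\eta^{-1}\log F(X)$. Define a random integer $U(X)$ as
follows: permute $V$ uniformly at random, run $\mathcal A$, subtract
$\log p(X,\sigma_0)$, divide by $\eta$, and round with error at most one.
Then
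\begin{equation}\label{eq:success}
  \Pr_{X\sim P_0}\big(|U(X)-\phi(X)|\le2\big)\ge\delta .
\end{equation}
Let $g_0(X)\in\ell^2(\mathbb Z)$ be the probability vector of $U(X)$. Let
$\mathcal K$ be the Markov operator that picks a uniform pair of distinct
nodes of $V$ and resamples it from Bernoulli$(\rho)$. For a constant $T$
to be chosen, put $g=\mathcal K^Tg_0$. Thus $g(X)$ is the law of $U$
after $T$ resampling steps from $X$. It can be sampled efficiently, and
it is invariant under permutations of $V$.

\textbf{Step 1: $g$ changes little along $Y^0,\dots,Y^r$.}
The operator $\mathcal K$ is an average of orthogonal projections in
$L^2(P_0)$, so its spectrum lies in $[0,1]$. By invariance, all pairs $e$
of distinct nodes of $V$ contribute equally to its Dirichlet form. For
any such $e$,
\[
  \rho(1-\rho)\,\E_0\|g(X^{+e})-g(X^{-e})\|^2
  =\E_0\big[g\cdot(g-\mathcal Kg)\big]
  \le\max_{0\le\lambda\le1}\lambda^{2T}(1-\lambda)\;\E_0\|g_0\|^2
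  \le\frac1{2T}.
\]
The squared distance between two probability vectors is at most $2$.
Lemma~\ref{lem:quiet}(b) therefore gives
$\E\|g(Y^t)-g(Y^{t-1})\|^2\le B/T+o(1)$, with a constant $B$ that does
not depend on $T$.

\textbf{Step 2: the same holds along $X^0,\dots,X^r$.}
For graphs $X,X'$, draw independently $U_1,U_2\sim g(X)$ and
$U_1',U_2'\sim g(X')$. The variable
\[
  \zeta=\mathbf 1\{U_1=U_2\}+\mathbf 1\{U_1'=U_2'\}
  -2\cdot\mathbf 1\{U_1=U_1'\}\in[-2,2]
\]
has mean $\|g(X)-g(X')\|^2$. Given $X^0$ or $Y^0$, a circuit can form the
graphs with indices $t$ and $t-1$, compute $\zeta$ for them, and accept
with probability $(\zeta+2)/4$. By Lemma~\ref{lem:pc},
\begin{equation}\label{eq:stable}
  \E\|g(X^t)-g(X^{t-1})\|^2\le B/T+o(1)\qquad(t\in[r]).
\end{equation}

\textbf{Step 3: $g$ must follow $\phi$.}
Let $I(X)$ be the set of integers within distance $3$ of $\phi(X)$. The
resampling chain is stationary under $P_0$. By Lemma~\ref{lem:flip} and
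$F\ge1$, its $T$ steps change $\phi$ by $O(\tau N^{-\epsilon}/\eta)=o(1)$
w.h.p. So \eqref{eq:success} implies that $g(X)$ gives $I(X)$ expected
mass at least $\delta-o(1)$ under $P_0$. This mass is invariant under
permutations of $V$. By Lemma~\ref{lem:quiet}(a),
\begin{equation}\label{eq:track}
  \E\big[g(X^t)(I(X^t))\big]\ge\delta-o(1)\qquad(0\le t\le r).
\end{equation}

By Lemma~\ref{lem:jump} and $F\le2$, w.h.p.\
$\phi(X^t)-\phi(X^{t-1})\ge L/2$ for all $t\in[r]$. The sets
$I(X^0),\dots,I(X^r)$ are then disjoint, so $g(X^0)$ gives them total
mass at most one. Each has at most seven elements. By Cauchy--Schwarz,
\[
  \sum_{t=0}^rg(X^t)(I(X^t))\le1+3\sum_{t=1}^r\|g(X^t)-g(X^0)\| .
\]
Take expectations, use \eqref{eq:stable} and \eqref{eq:track}, and let
$N\to\infty$. We obtain
\[
  2<(r+1)\delta\le1+3r^2\sqrt{B/T},
\]
which is false for a large enough constant $T$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:kl} and Corollary~\ref{cor:odds}}

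\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Use the construction above with $r=1$, and put $\eta=\tau L^{-c_1-1}$.
The sum $\sum_\sigma(\sqrt{q_X(\sigma)}-\sqrt{p^*(\sigma)})^2$ is at most
$\KL(q_X\|p^*)$, and at most twice the total variation distance. If the
theorem fails for $c=2c_1+2$, then this sum is at most $2\eta$ with
$P_0$-probability at least some $\delta>0$, for suitable labels and
infinitely many $N$.

Consider the following test on $X^0$ or $Y^0$. Add $e_1$, permute $V$
uniformly at random, run the sampler $N^{K_0}$ times on the result, and
undo the permutation. Accept if some output has a block inside $V$ that
contains node $1$, has $k$ nodes, and has exactly $j_0$ non-edges.

On input $X^0$, Lemma~\ref{lem:quiet}(a) shows that the sum above is at
most $2\eta$ with probability at least $\delta-o(1)$. By
Lemma~\ref{lem:jump}, w.h.p.\ $p^*(\sigma_S)=w_S/F\ge L\eta/2$. When both
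events hold, each run returns $\sigma_S$ with probability at least
$p^*(\sigma_S)/4$, and some run returns it w.h.p. The test accepts with
probability at least $\delta-o(1)$.

Under $P_0$, the expected number of sets that could cause acceptance is
$\mu_{j_0}k/n=o(1)$. By Lemma~\ref{lem:quiet}(b), w.h.p.\ $Y^1$ has no
such set. So the test accepts $Y^0$ with probability $o(1)$, which
contradicts Lemma~\ref{lem:pc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:odds}]
The only refinement of $\sigma_0$ with $K_0$ blocks is $\sigma_0$, and
those with $K_0+1$ blocks form $\Sigma_1$. Hence
$\mathcal O=(F_1+f)/(1+f')$ with $0\le f,f'\le F_2$. Since $\beta=0$,
typical graphs satisfy
\[
  \mathcal O=F-1+O(\tau N^{-\epsilon}),\qquad
  \mathcal O=O(\tau L^{c_0}).
\]
Suppose that $X$ is typical, that $\hat\sigma=\sigma_0$, and that
$|\mathcal A(X)-\log\mathcal O|\le\log^{-c}N$. Then
$\log p(X,\hat\sigma)+\log(1+e^{\mathcal A(X)})$ is within
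$O(\tau L^{c_0}\log^{-c}N)$ of $\log p(X|K)$. For large enough $c$, the
claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
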